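# A Converse to the Second Moment Method for Gaussian Subgraph Detection in Interdependent Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An anomalous subgraph may have to satisfy a topological constraint in each of several networks, together with dependencies between them. We ask how strong such an anomaly must be before its presence can be detected in independent standard Gaussian noise. For every family of admissible subgraphs, we prove that the minimax threshold is determined within a factor of 16 by one quantity: the smallest exponential moment of the overlap of two independent, identically distributed members. If this moment diverges just above its own threshold, the factor is asymptotically at most $\sqrt2$, which is optimal. The underlying inequalities are dimension-free and hold for arbitrary sets of mean vectors. Thus the second moment method with the best prior always gives the correct Gaussian detection rate. We derive threshold formulas for dynamic networks with a bounded number of changes and for networks of networks with separately constrained blocks. These results are statistical. Assuming one-way functions secure against polynomial-size circuits, we show that efficient tests fall polynomially short of the threshold on some dual networks.

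**INDEX TERMS** Subgraph detection, interdependent networks, minimax testing, second moment method.

## I. INTRODUCTION

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a network with a noisy measurement at each node. Congestion, contamination and disease outbreaks raise the measurements on an unknown subgraph. Jie, Wang, Chen, Li and Wu [1] studied such anomalies in interdependent networks, including dynamic networks, networks of networks and dual networks. They sought one framework, with guarantees, for all of these settings. Their theorems bound the error of an optimization method, but do not say when an anomaly can be distinguished from noise.

That question is usually answered one family at a time. The lower bound has a general recipe: draw two admissible sets $S,S'$ independently from a prior $\nu$, and compute an exponential moment of their overlap. For a family $\mathbb M$ and signal strength $\mu$, the best prior gives the *overlap energy*

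$$\mathcal E(\mu)=\min_{\nu}\sum_{S,S'\in\mathbb M}\nu(S)\nu(S')\,e^{\mu^2|S\cap S'|}.\tag{1}$$

If the energy is close to 1, every test fails. A matching upper bound has required a test designed for the family at hand. Large energy does not obviously produce any test, because a second moment can be inflated by events that almost never occur.

We prove that large energy always implies detectability, at a slightly larger signal strength. The contributions are as follows.

- **A characterization for every family.** If $\mathcal E(\mu_{\mathcal E})=2$, the minimax threshold lies in $[\mu_{\mathcal E},16\mu_{\mathcal E}]$. The noise is independent and standard Gaussian. Nothing is assumed about the networks, the constraints or the dependencies.
- **Optimal exponents.** For any set of mean vectors, the risk is bounded below through the kernel $e^{\langle x,x'\rangle}$. We bound it above through $e^{\beta\langle x,x'\rangle}$ with $\beta\le1/2$. Neither exponent can be improved. We also obtain a necessary condition, with exponent $1/2$, for absolute continuity of a randomly shifted Gaussian sequence.
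- **Three applications.** We reduce the thresholds of two multi-block models to energies of single blocks. For dual networks we prove a computational gap under a cryptographic assumption.

Section II reviews earlier work and Section III defines the problem. Section IV states the main results, Section V applies them, and Section VI concludes. The longer proofs are in the appendices.

## II. RELATED WORK

### A. SUBGRAPH DETECTION IN ATTRIBUTED NETWORKS

Detection thresholds have been studied for paths in trees and lattices [2] and for geometric classes of clusters [3]. Convex relaxations give nearly optimal tests on particular graph families [4], [5]. Addario-Berry, Broutin, Devroye and Lugosi [6] formulated the problem for an arbitrary family of sets. They gave an overlap lower bound and upper bounds from the averaging and maximum tests, and these do not match in general. Recent work on graph-structured families [7] and on submatrices [8] also obtains upper bounds by analyzing specific tests.

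### B. THE SECOND MOMENT METHOD

The minimax risk is the largest Bayes risk over priors [9], but Bayes risks are rarely computable. The standard substitute is the second moment of the likelihood ratio [10]. It can miss the sharp constant, as it does for very sparse signals [11], and conditioning on the noise can improve it [12]. We know of no earlier dimension-free bound on its loss that holds for arbitrary alternatives. A theorem of a similar kind for percolation on trees is due to Lyons [13].

### C. GAUSSIAN CHAOS AND CONVEXITY

A mixture likelihood ratio is the total mass of a Gaussian multiplicative chaos. For logarithmic kernels, Kahane's theory [14] puts nondegeneracy at exponent $1/2$ and square integrability at exponent 1. The idea that $1/2$ should be the relevant exponent comes from that theory. Sato and Tamashiro [15] related chaos to random translations and refuted a general regularity criterion conjectured by Kahane. Shamov [16] identified subcritical chaos with absolutely continuous random shifts. He showed that absolute continuity forces polynomial moments of the kernel, after an equivalent change of measure. Theorem 2 gives an exponential moment.

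Our proof uses the Cameron–Martin shift identity, as in [16], and Ehrhard's inequality [17]. The latter was applied to lower tails and moment generating functions of convex functions in [18], [19]. One step of Lemma 1 is a one-dimensional form of Caffarelli's contraction principle [20], which we prove directly.

## III. PROBLEM FORMULATION

Let $\mathbb V=\mathbb V^1\cup\dots\cup\mathbb V^K$ consist of $N$ nodes in disjoint blocks. A *model* $\mathbb M$ is any nonempty family of nonempty subsets of $\mathbb V$. It may encode connectivity, density, sizes and any dependencies between blocks. We observe $w\in\mathbb R^N$ and test

$$H_0:\ w=Z\qquad\text{against}\qquad H_1:\ w=\mu\mathbf 1_S+Z\ \text{ for some }S\in\mathbb M,$$

where $Z\sim Q=\mathcal N(0,I_N)$.

More generally, let the mean under $H_1$ range over a nonempty set $\Theta\subseteq\mathbb R^N$, and write $P_x=\mathcal N(x,I_N)$. The minimax risk over randomized tests $\psi$ is

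$$R(\Theta)=\inf_\psi\Big\{Q(\psi=1)+\sup_{x\in\Theta}P_x(\psi=0)\Big\}.$$

For $\beta>0$, define

$$\mathcal E_\beta(\Theta)=\inf_\nu\iint e^{\beta\langle x,x'\rangle}\,d\nu(x)\,d\nu(x'),$$

where $\nu$ ranges over finitely supported priors on $\Theta$.

For $\Theta=\{\mu\mathbf 1_S:S\in\mathbb M\}$ we write $R(\mu)$ for the risk. In this case $\mathcal E_\beta(\Theta)=\mathcal E(\sqrt\beta\,\mu)$. The function $\mathcal E$ is continuous and increases strictly from 1 to infinity. The *detection threshold* and the *energy threshold* are defined by

$$\mu^*=\inf\{\mu\ge0:R(\mu)\le1/2\},\qquad \mathcal E(\mu_{\mathcal E})=2.$$

## IV. METHODOLOGY

### A. PRELIMINARIES

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use the standard bounds

$$\frac{\phi(y)}{1+y}\le\Phi(-y)\le\min\Big\{e^{-y^2/2},\frac{\phi(y)}{y}\Big\}\qquad(y\ge0).\tag{2}$$

#### 1) MIXTURES

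For a prior $\nu$, the mixture $P_\nu=\int P_x\,d\nu(x)$ has density

$$L_\nu(z)=\int\ell_x(z)\,d\nu(x),\qquad \ell_x(z)=e^{\langle x,z\rangle-\|x\|^2/2},$$

with respect to $Q$. Direct calculation gives

$$\mathrm E_Q[\ell_x\ell_{x'}]=e^{\langle x,x'\rangle},\qquad L_\nu(z+x)=\int e^{\langle x,x'\rangle}\ell_{x'}(z)\,d\nu(x').\tag{3}$$

The Bayes risk is

$$R_\nu=\min_A\{Q(A^c)+P_\nu(A)\}=\mathrm E_Q\min(L_\nu,1).$$

The minimax theorem for dominated testing problems [9] states that $R(\Theta)=\sup_\nu R_\nu$, over finitely supported priors on $\Theta$.

#### 2) EHRHARD'S INEQUALITY

For nonempty closed convex sets $A,B\subseteq\mathbb R^N$ and $0<\lambda<1$, it is proved in [17] that

$$\Phi^{-1}\big(Q(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(Q(A))+(1-\lambda)\Phi^{-1}(Q(B)).\tag{4}$$

We use this only when $Q(A),Q(B)\in(0,1)$.

### B. FROM UNDETECTABILITY TO SMALL OVERLAPS

Suppose $L_\nu$ usually stays bounded when the signal $x$ is present. Let $B$ be the set of signals whose inner product with $x$ is at least $t^2$, and let $m=\nu(B)$. By (3), the likelihood ratio of the prior conditioned on $B$ is usually at most about $e^{-t^2}/m$ under pure noise.

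This gives a test against $B$ that rarely misses. Lemma 1 converts it into a test that raises false alarms about equally rarely and still has constant power. Since $B$ makes up a fraction $m$ of an undetectable prior, the false alarm rate of such a test is at least of order $m$. Hence $m$ is at most about $e^{-t^2}/m$, that is, about $e^{-t^2/2}$. Lemma 2 makes this argument precise.

### C. THEORETICAL ANALYSIS

**Theorem 1.** *Let $\Theta\subseteq\mathbb R^N$ be nonempty, and write $R=R(\Theta)$ and $\mathcal E_\beta=\mathcal E_\beta(\Theta)$.*

*(a) $R\ge1-\frac12\sqrt{\mathcal E_1-1}$ and $R\ge1/(1+\mathcal E_1)$.*

*(b) For $0<\beta<1/2$,*
$$R\le4\,\mathcal E_\beta^{-(1-2\beta)/10}.$$

*(c) $R\le\frac12+5\,\mathcal E_{1/2}^{-1/6}$.*

*(d) For every $\kappa>0$ there is $\delta>0$, independent of $N$ and $\Theta$, such that $R>1-\delta$ implies $\mathcal E_{1/2}\le1+\kappa$.*

*Proof:* See Appendix B. □

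Part (a) is the classical second moment bound. Parts (b)–(d) are its converse.

**Corollary 1.** *Every model satisfies*
$$\mu_{\mathcal E}\le\mu^*\le16\,\mu_{\mathcal E}.$$
*Suppose that along a sequence of models, $\mathcal E((1+\epsilon)\mu_{\mathcal E})\to\infty$ for every fixed $\epsilon>0$. Then $R(c\mu_{\mathcal E})\to0$ for every $c>\sqrt2$, so $\limsup\mu^*/\mu_{\mathcal E}\le\sqrt2$.*

*Proof:* For $\mu<\mu_{\mathcal E}$, part (a) gives $R(\mu)>1/2$. Jensen's inequality gives $\mathcal E(8\mu_{\mathcal E})\ge2^{64}$. Part (b) with $\beta=1/4$ then gives $R(16\mu_{\mathcal E})\le4\cdot2^{-64/20}<1/2$. For the last claim, apply (b) with $1/c^2<\beta<1/2$. □

*Remark 1:* By (3), problem (1) is a convex quadratic program, with one variable per admissible set. If a group of node permutations preserves $\mathbb M$ and acts transitively on it, averaging shows that the uniform prior is optimal. For every such model, the overlap bound of [6] is therefore tight up to a universal constant in $\mu$.

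**Proposition 1.** *Theorem 1 is sharp in the following senses, even for connected subgraphs of a given size in a complete graph.*

1. *For every $\beta>1/2$, there are sequences with $\mathcal E_\beta\to\infty$ and $R\to1$.*
2. *There are sequences with $\mathcal E_{1/2}\to\infty$ and $R\to1/2$.*
3. *For every $0<\beta<1$, there are sequences with $\mathcal E_\beta\to1$ and $R\to0$.*

*Both $\sqrt2$ and $1$ occur as limits of $\mu^*/\mu_{\mathcal E}$ under the hypothesis of Corollary 1.*

*Proof:* See Appendix C. □

The next result allows infinitely many observations, as in a dynamic network with an unbounded horizon.

**Theorem 2.** *Let $X$ be a random element of $\mathbb R^{\mathbb N}$ with law $\nu$, and let $Z$ be an independent standard Gaussian sequence. Suppose the law of $X+Z$ is absolutely continuous with respect to that of $Z$. Then some probability measure $\nu'$ equivalent to $\nu$ satisfies*
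$$\sup_n\iint\exp\Big(\frac12\sum_{i\le n}x_ix_i'\Big)\,d\nu'(x)\,d\nu'(x')<\infty.$$

*Proof:* See Appendix D. □

## V. EXAMPLE APPLICATIONS

Corollary 1 replaces the design of a test by a lower bound on the energy. Lemma 3 in Appendix A supplies such bounds. Call a minimizer of (1) an *equilibrium prior*.

### A. EVOLVING SUBGRAPHS IN DYNAMIC NETWORKS

Let $\mathbb M_0$ be any model on one network, with energy $\mathcal E^0$. The network is observed at $K$ timestamps. We express temporal consistency by allowing the sequences $(S_1,\dots,S_K)\in\mathbb M_0^K$ that change at most $J-1$ times.

**Corollary 2.** *Let $K\ge4J$, and define $\lambda_J$ by $\mathcal E^0(\lambda_J)=2^{1/J}$. The dynamic model satisfies*
$$\lambda_J\sqrt{J/(2K)}\le\mu^*\le46\,\lambda_J\sqrt{J/K}.$$

*Proof:* Divide time into $J$ intervals of length at most $2K/J$. On each, hold an independent sample from the equilibrium prior at strength $\mu\sqrt{2K/J}$. This gives $\mathcal E(\mu)\le\mathcal E^0(\mu\sqrt{2K/J})^J$, so $\mu_{\mathcal E}\ge\lambda_J\sqrt{J/(2K)}$.

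Next take $4J$ disjoint windows of length $W=\lfloor K/(4J)\rfloor\ge K/(8J)$, and put $e_0=\mathcal E^0(\mu\sqrt W)$. Let $\omega$ hold an independent equilibrium sample at strength $\mu\sqrt W$ on each window, and the empty set elsewhere. In the notation of Lemma 3, $I(\omega,\omega)=e_0^{4J}$.

Every admissible sequence $S$ is constant on at least $3J$ windows. Lemma 3(i) gives $I(\delta_S,\omega)\ge e_0^{3J}$, and Lemma 3(ii) gives $\mathcal E(\mu)\ge e_0^{2J}$. Hence $\mu_{\mathcal E}\le\lambda_J\sqrt{8J/K}$. Now apply Corollary 1. □

For example, let $\mathbb M_0$ consist of all $s$-subsets of $n$ nodes. By Remark 1 we may use the uniform prior. The overlap is then hypergeometric with mean $s^2/n$, and

$$1+(e^{\lambda^2}-1)\frac{s^2}{n}\le\mathcal E^0(\lambda)\le\exp\Big((e^{\lambda^2}-1)\frac{s^2}{n}\Big).\tag{5}$$

The left side is Bernoulli's inequality. The right side follows by comparison with sampling with replacement [21]. Therefore, with universal constants,

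$$(\mu^*)^2\asymp\frac JK\ln\Big(1+\frac{n}{Js^2}\Big).$$

### B. SUBGRAPHS IN A NETWORK OF NETWORKS

Let block $k$ have its own model $\mathbb M_k$, with energy $\mathcal E^k$.

**Corollary 3.** *If the anomaly consists of one member of every $\mathbb M_k$, then*
$$\ln\mathcal E(\mu)=\sum_k\ln\mathcal E^k(\mu).$$
*If it is a member of a single unknown $\mathbb M_k$, then for $\mu>0$,*
$$\frac1{\mathcal E(\mu)-1}=\sum_k\frac1{\mathcal E^k(\mu)-1}.$$
*In both cases the energies of the blocks determine $\mu^*$ within a factor of 16.*

*Proof:* In the first case, the product $\omega$ of the equilibrium priors is admissible and has energy $\prod_k\mathcal E^k$. Lemma 3 applied to $\omega$ shows that it is optimal. In the second case, a prior with block masses $p_k$ has least possible energy $1+\sum_kp_k^2(\mathcal E^k-1)$. Minimize over the $p_k$. □

The first case is the blockwise form of constraint used in [1]. The two rules can be nested to any depth. The factor 16 is paid only once, because both rules are exact.

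### C. SUBGRAPHS IN DUAL NETWORKS

Dual networks are two graphs on the same nodes. Corollary 1 applies to them, but the threshold may be out of reach computationally. Call a test *efficient* if a polynomial-size circuit computes it from observations rounded to polynomially many bits.

**Theorem 3.** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $0<\epsilon<1/2$. There is a polynomial-time constructible sequence of dual networks and sizes $s\to\infty$, with $N=s^{O(1)}$, for which the $s$-sets connected in both networks form a model such that:*

1. *$\mu^*\le s^{-1/2+\epsilon}$;*
2. *every efficient test has risk at least $1-o(1)$ at $\mu=1$.*

*The same holds for the $s$-sets that are connected in the first network and have density 1 in the second.*

*Proof:* See Appendix E. □

## VI. CONCLUSIONS AND FUTURE WORK

In standard Gaussian noise, overlap energy determines the detection threshold of every subgraph model up to a universal constant. When the energy diverges just above its threshold, the worst-case asymptotic factor is exactly $\sqrt2$. These results concern the presence of an anomaly. They do not locate it, and they do not provide a fast algorithm. It remains open to find the best constant in place of 16, and to decide which other noise distributions admit such a converse.

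## APPENDIX A: LEMMAS

**Lemma 1.** *Let $P=P_\sigma$ for a Borel probability measure $\sigma$ on $\mathbb R^N$. Suppose an event $D$ satisfies $Q(D)\ge\Phi(a)$ and $P(D)\le\Phi(b)$. For every $c\ge0$, there is an event $D'$ with*
$$Q(D')\ge\Phi(a+c),\qquad P(D')\le\Phi(b+c).$$

*Proof:* The function $F=\ln L_\sigma$ is real analytic, and it is convex by Hölder's inequality. If it is constant, then $P=Q$ and $a\le b$, so any event of probability $\Phi(a+c)$ will do.

Otherwise $F$ is unbounded above and its level sets are null. The map $r\mapsto\Phi^{-1}(Q(F\le r))$ is then a continuous increasing bijection from $(\inf F,\infty)$ onto $\mathbb R$. It is concave, by (4) applied to the sublevel sets of $F$. Its inverse $g$ is therefore convex.

Put $D_t=\{F\le g(t)\}$ and $f=e^g\phi$. Under $Q$, the variable $F$ has the law of $g(\xi)$ with $\xi$ standard normal. Thus $f$ is a continuous positive probability density, and

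$$Q(D_t)=\Phi(t),\qquad P(D_t)=\int_{-\infty}^tf(y)\,dy=:\Phi(u(t)).$$

We claim that $u'\le1$. Fix $t$, write $u=u(t)$, let $\lambda$ be a subgradient of $g$ at $t$, and put $v=t-\lambda$. Convexity gives

$$f(y)\ge f(t)\,\frac{\phi(y-\lambda)}{\phi(v)}\qquad\text{for all }y.$$

Integrating on each side of $t$ yields

$$\Phi(u)\ge f(t)\frac{\Phi(v)}{\phi(v)},\qquad\Phi(-u)\ge f(t)\frac{\Phi(-v)}{\phi(-v)}.$$

The ratio $\Phi(y)/\phi(y)=\int_0^\infty e^{yr-r^2/2}dr$ is increasing in $y$. Use the first inequality if $v\ge u$, and the second if $v\le u$. In both cases $f(t)\le\phi(u)$, so $u'(t)=f(t)/\phi(u)\le1$.

By the Neyman–Pearson lemma, $P(D_a)\le P(D)$, so $u(a)\le b$. Hence $u(a+c)\le b+c$, and we take $D'=D_{a+c}$. □

**Lemma 2.** *Let $\nu$ be a Borel prior on $\mathbb R^N$, let $\tau>0$, and let $0<\eta<p<1$. Put*
$$A=\{L_\nu\le\tau\},\qquad U=\{x:P_x(A)\ge p\},\qquad a=\Phi^{-1}(p-\eta).$$
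*For every $x\in U$ and $t\ge|a|$,*

$$\nu\{x'\in U:\langle x,x'\rangle\ge t^2\}\le\frac{6\tau}{\eta}(1+t)\,e^{a^2/2-at-t^2/2}.\tag{6}$$

*Consequently, for $0<\beta\le1/2$ and $\gamma=1/2-\beta$,*

$$\int_Ue^{\beta\langle x,x'\rangle}d\nu(x')\le e^{a^2/2}\Big(1+\frac{6\tau}\eta\int_0^\infty t(1+t)e^{-\gamma t^2-at}\,dt\Big).\tag{7}$$

*Proof:* Let $B$ be the set in (6), and assume $m=\nu(B)>0$. Let $P$ be the mixture for the prior $\nu(\cdot\mid B)$, and let $L=dP/dQ$. By positivity and (3),

$$mL(z)\le L_\nu(z),\qquad me^{t^2}L(z)\le L_\nu(z+x).\tag{8}$$

The event $D=\{z:z+x\in A\}$ has $Q(D)=P_x(A)\ge\Phi(a)$. The second inequality in (8) gives $P(D)\le\tau e^{-t^2}/m$.

Suppose that $m>\tau e^{-t^2}/\Phi(a-t)$. Then $P(D)\le\Phi(a-t)$. Lemma 1 with $c=t$ gives an event $D'$ with

$$Q(D')\ge\Phi(a+t),\qquad P(D')\le\Phi(a)=p-\eta.$$

Since $B\subseteq U$, we have $P(A)\ge p$. On $A$, the first inequality in (8) gives $L\le\tau/m$. Therefore

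$$\eta\le P(A\setminus D')\le\frac\tau m\,\Phi(-a-t).$$

So in all cases

$$m\le\tau\max\Big\{\frac{e^{-t^2}}{\Phi(a-t)},\ \frac{\Phi(-a-t)}\eta\Big\}.$$

Since $t\ge|a|$, (2) bounds the first term by $\sqrt{2\pi}(1+2t)e^{-t^2+(t-a)^2/2}$. It bounds the second by $e^{-(t+a)^2/2}/\eta$. This proves (6).

For (7), integrate the pointwise inequality

$$e^{\beta y}\le e^{\beta a^2}+\int_{|a|}^\infty2\beta t\,e^{\beta t^2}\mathbf 1\{y\ge t^2\}\,dt$$

over $x'\in U$, with $y=\langle x,x'\rangle$, and apply (6). □

**Lemma 3.** *Fix $\mu$. For distributions $\nu,\omega$ on subsets of $\mathbb V$, let $I(\nu,\omega)=\iint e^{\mu^2|S\cap S'|}d\nu(S)\,d\omega(S')$.*

*(i) An equilibrium prior $\nu$ satisfies $I(\delta_S,\nu)\ge\mathcal E(\mu)$ for all $S\in\mathbb M$.*

*(ii) If $I(\delta_S,\omega)\ge c>0$ for all $S\in\mathbb M$, then $\mathcal E(\mu)\ge c^2/I(\omega,\omega)$.*

*Proof:* These are standard facts of potential theory. Part (i) is first-order optimality in the direction $\delta_S-\nu$. By (3), $I$ is positive semidefinite. Every prior $\nu$ on $\mathbb M$ therefore satisfies $c^2\le I(\nu,\omega)^2\le I(\nu,\nu)I(\omega,\omega)$, which proves (ii). □

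## APPENDIX B: PROOF OF THEOREM 1

Let $\nu$ be a finitely supported prior on $\Theta$, and write $L=L_\nu$.

**Part (a).** By (3), $\mathrm E_QL^2$ is the energy of $\nu$ at $\beta=1$. The Cauchy–Schwarz inequality gives

$$1-R_\nu=\tfrac12\mathrm E_Q|L-1|\le\tfrac12\sqrt{\mathrm E_QL^2-1}.$$

It also gives

$$1=(\mathrm E_QL)^2\le\mathrm E_Q[\min(L,1)]\;\mathrm E_Q[L\max(L,1)]\le R_\nu(1+\mathrm E_QL^2).$$

Now optimize over $\nu$.

For the remaining parts, the minimax theorem lets us work with $R_\nu$. We use the notation of Lemma 2. Markov's inequality gives $Q(A^c)\le1/\tau$, so $P_\nu(A)\ge R_\nu-1/\tau$. Since $P_\nu(A)\le\nu(U)+p$, we get

$$\nu(U)\ge R_\nu-1/\tau-p.\tag{9}$$

When $\nu(U)>0$, the prior $\nu(\cdot\mid U)$ shows that

$$\mathcal E_\beta\le\frac1{\nu(U)}\sup_{x\in U}\int_Ue^{\beta\langle x,x'\rangle}d\nu(x').\tag{10}$$

**Part (b).** Choose $\tau=4/R_\nu\ge4$, $p=2/\tau$ and $\eta=1/\tau$. Then $\nu(U)\ge1/\tau$ by (9). Also $a=\Phi^{-1}(1/\tau)<0$, so (2) gives $e^{a^2/2}\le\tau$.

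Since $-at\le\gamma t^2/2+a^2/(2\gamma)$ and $\gamma<1/2$, the integral on the right of (7) is at most

$$\tau^{1/\gamma}\big(\gamma^{-1}+\sqrt{\pi/2}\,\gamma^{-3/2}\big)\le2\gamma^{-3/2}\tau^{1/\gamma}.$$

By (7) and (10),

$$\mathcal E_\beta\le13\gamma^{-3/2}\tau^{4+1/\gamma}\le\tau^{5/\gamma}.$$

The last step uses $4\le2/\gamma$ and $13\gamma^{-3/2}\le16^{1/\gamma}\le\tau^{2/\gamma}$. Hence $R_\nu\le4\mathcal E_\beta^{-\gamma/5}$.

**Part (c).** We may assume $R_\nu=1/2+4\eta$ with $0<\eta\le1/8$. Choose $\tau=1/\eta$ and $p=1/2+2\eta$. Then $\nu(U)\ge\eta$ by (9), and $a=\Phi^{-1}(1/2+\eta)$ lies in $[2\eta,1/3]$.

At $\gamma=0$, the integral on the right of (7) equals $a^{-2}+2a^{-3}\le7/(24\eta^3)$. Thus

$$\mathcal E_{1/2}\le\eta^{-1}e^{1/18}\big(1+\tfrac74\eta^{-5}\big)\le2\eta^{-6}.$$

It follows that $4\eta\le5\mathcal E_{1/2}^{-1/6}$.

**Part (d).** Suppose $R_\nu\ge1-\epsilon^3$ with $0<\epsilon\le1/8$. Choose $\tau=1+\epsilon$, $p=1-\epsilon$ and $\eta=p-\Phi(1/2)>1/6$, so that $a=1/2$. We have

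$$\epsilon^3\ge P_\nu(A^c)-Q(A^c)\ge\frac{\epsilon}{1+\epsilon}P_\nu(A^c).$$

Hence $P_\nu(A^c)\le2\epsilon^2$, and Markov's inequality gives $\nu(U)\ge1-2\epsilon$.

Fix $x\in U$ and put $M=\epsilon^{-1/2}$. Define

$$h(x')=\min\{e^{\langle x,x'\rangle},M\}\,\mathbf 1_U(x'),\qquad G(z)=\int h(x')\ell_{x'}(z)\,d\nu(x').$$

On $A$ we have $G\le M\tau$. By (3), $G(z)\le\tau$ whenever $z+x\in A$, and this event has $Q$-probability at least $1-\epsilon$. Consequently,

$$(1-\epsilon)\int h\,d\nu\le\int h(x')P_{x'}(A)\,d\nu(x')=\mathrm E_Q[G\mathbf 1_A]\le\tau(1+M\epsilon).$$

Let $t_0=\sqrt{\ln M}>1/2$. For real $y$,

$$e^{y/2}=\sqrt{\min(e^y,M)}+\int_{t_0}^\infty te^{t^2/2}\mathbf 1\{y\ge t^2\}\,dt.$$

Integrate over $U$. Apply Cauchy–Schwarz to the first term and (6) to the second. For an absolute constant $C$,

$$\int_Ue^{\langle x,x'\rangle/2}d\nu(x')\le\sqrt{\frac{(1+\epsilon)(1+\sqrt\epsilon)}{1-\epsilon}}+C\int_{t_0}^\infty t(1+t)e^{-t/2}dt.$$

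The right side depends only on $\epsilon$ and tends to 1 as $\epsilon\to0$. By (10), part (d) holds with $\delta=\epsilon^3$ for sufficiently small $\epsilon$. □

## APPENDIX C: PROOF OF PROPOSITION 1

Both examples are classical [10], [11]. We include the calculations.

**Single nodes.** Here $\mathcal E_\beta=1+(e^{\beta\mu^2}-1)/N$ and $\mu_{\mathcal E}^2=\ln(N+1)$. Let $T=\sqrt{2\ln N}$ and $\mu\ge2T/3$. Truncate the likelihood ratio of the uniform prior to

$$\tilde L=\frac1N\sum_ie^{\mu z_i-\mu^2/2}\mathbf 1\{z_i\le T\}.$$

Under $Q$ its mean is $\Phi(T-\mu)$. By (2), its variance is at most

$$\frac{e^{\mu^2}\Phi(T-2\mu)}N\le\frac{e^{-(\mu-T)^2}}{2\mu-T}\to0.$$

Therefore $R\ge\mathrm E_Q\min(\tilde L,1)=\Phi(T-\mu)-o(1)$.

For item 1, take $\mu=\theta T$ with $2/3\le\theta<1$ and $2\beta\theta^2>1$. For item 2, take $\mu=T+T^{-1/2}$ and use Theorem 1(c) for the upper bound on $R$. The energy formula verifies the hypothesis of Corollary 1. Together with the bound on $R$, this gives $\mu^*/\mu_{\mathcal E}\to\sqrt2$.

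**Sets of size $s=\lfloor N^{2/5}\rfloor$.** Let $\mu^2=c\ln N$. By (5), $\mathcal E_\beta\to1$ if $\beta c<1/5$, and $\mathcal E_\beta\to\infty$ if $\beta c>1/5$.

For $1/5<c<4/5$, count the nodes with $w_i>2\mu$. Under $H_0$, the count has mean and variance at most $N^{1-2c}$. Under $H_1$, its mean increases by $\Delta=N^{2/5-c/2-o(1)}$ and its variance is at most $N^{1-2c}+\Delta$. Both variances are $o(\Delta^2)$, so Chebyshev's inequality gives $R\to0$. Taking $c$ close to $1/5$ proves item 3 and shows that $\mu^*/\mu_{\mathcal E}\to1$. □

## APPENDIX D: PROOF OF THEOREM 2

Let $L_n$ be the likelihood ratio of the first $n$ coordinates. It is a nonnegative martingale under the law of $Z$, so $\sup_nL_n<\infty$ almost surely. By absolute continuity, the same holds under the law of $X+Z$. By Fubini's theorem, the increasing sets

$$U_j=\Big\{x:\Pr\big(\sup_nL_n(x+Z)\le j\big)\ge7/8\Big\},\qquad j=1,2,\dots,$$

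cover $\nu$-almost every $x$.

Apply Lemma 2 to the first $n$ coordinates, with $\tau=j$, $p=7/8$ and $\eta=p-\Phi(1/2)$. The resulting set $U$ contains the projection of $U_j$. By (7),

$$\int_{U_j}\int_{U_j}\exp\Big(\frac12\sum_{i\le n}x_ix_i'\Big)d\nu(x)\,d\nu(x')\le Cj,$$

where $C$ is absolute.

Let $\nu'$ be the normalization of $\sum_j2^{-j}\nu|_{U_j}$. It is equivalent to $\nu$. The integral in the theorem is at most a constant multiple of $\sum_{j,k}2^{-j-k}\max(j,k)$, uniformly in $n$. □

## APPENDIX E: PROOF OF THEOREM 3

**A tiling.** The assumption gives a length-doubling pseudorandom generator [22]. Iterating it stretches a $k$-bit seed to $m=k^c$ pseudorandom symbols from an alphabet $\Gamma$ of size $q$, for any power of two $q\le2^k$. Each round uses time and space bounded by a fixed polynomial in $k$.

Write this computation as a Cook–Levin tableau over $\Gamma$, in which each entry is a position-dependent function of the three entries above it. Arrange for each output symbol to appear at a designated cell between two blanks. The tableau has at least three rows and three columns. It has $s$ cells, where $m\le s\le mk^{c_0}$ and $c_0$ does not depend on $c$. Choose $q$ between $(mk^{c_0})^2$ and twice that number.

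A tile records an entry and its two horizontal neighbors. Restrict the tiles in the first row, on the boundary and at the output cells in the evident way. Correctness of the computation is then a set of constraints on horizontally and vertically adjacent tiles. Valid tilings correspond to seeds, and each output cell has exactly $q$ possible tiles.

**The networks.** Create one node for each tile of an output cell, and $q$ nodes for each tile of every other cell. Thus $N\le sq^4=s^{O(1)}$. Order the cells in two ways:

1. by rows from top to bottom, reading each from left to right;
2. by columns from left to right, reading each from bottom to top.

In network $i$, join nodes whose cells are consecutive in order $i$, unless their tiles violate a constraint.

Let $S$ be an $s$-set connected in both networks. Its cells form an interval in both orders, with at least two elements. Consecutive cells of order 1 lie in different columns. By order 2, the interval therefore contains a cell of the top row and a cell of the bottom row. By order 1, it then contains the top right and bottom left cells. These are the two ends of order 2, so $S$ meets every cell.

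Hence $S$ has exactly one node per cell, and connectivity forces its tiles to be valid. Conversely, every valid tiling, with any choice of copies, is admissible.

For the density version, let the second network join all nodes in distinct cells whose tiles violate no constraint. Its $s$-cliques form the same family.

**Detection.** For each of the $2^k$ seeds, sum the observations at its $m$ output nodes. Thresholding the largest sum gives $\mu^*=O(\sqrt{k/m})$ by a union bound. For a large constant $c$ and all large $k$, this is at most $s^{-1/2+\epsilon}$.

**Hardness.** Take $\mu=1$, a uniform seed and independent uniform copies. Given the seed, the observations at the non-output cells are independent of those at the output cells. By (3), their likelihood ratio has second moment at most

$$\big(1+(e-1)/q\big)^s=1+o(1).$$

Replacing them by pure noise changes the joint law by $o(1)$ in total variation.

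Next replace the output symbols by independent uniform symbols. Rounded Gaussians can be sampled efficiently with negligible error, so pseudorandomness implies that an efficient test changes its acceptance probability by $o(1)$. The same second moment bound now puts the observations within $o(1)$ of $Q$ in total variation.

The average risk of the test under this prior is therefore $1-o(1)$, and its worst-case risk is at least as large. □
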